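\documentclass[final,leqno]{siamltex}
\usepackage{amsmath,amssymb,bbm,booktabs}

\newtheorem{assumption}[theorem]{Standing Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\1}{\mathbbm{1}}

\title{Multi-player Dynkin games under hybrid priorities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies $N$-player nonzero-sum Dynkin games in continuous time, with right-continuous integrable payoffs and no order condition. Simultaneous stopping is resolved by a hybrid priority rule: the outcome is a fixed convex combination of the outcomes which the claimants would have produced alone. Among monotone rules (an extra claimant never increases the share of another) we determine exactly those under which every game has an $\varepsilon$-equilibrium in randomised stopping times for every $\varepsilon>0$. Join two players if neither has absolute priority over the other. Existence is guaranteed if and only if this graph has no cycle, apart from at most one isolated triangle on which ties are settled by an elimination lottery. In particular, equal sharing guarantees existence for three players but not for four, and sharing pro rata to unequal weights fails already for three. If instead each claimant chooses a speed, up to a cap, and shares are proportional to speeds, then $\varepsilon$-equilibria exist for any number of players, provided that the filtration carries a Brownian motion.
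\end{abstract}

\pagestyle{myheadings} \thispagestyle{plain} \markboth{}{Dynkin games under hybrid priorities}

\section{Introduction}

A callable convertible bond can be ended by either of two parties, so the contract has to say what happens when both act at once. Hobson, Liang and Wang \cite{HLW} proposed a hybrid priority, under which a proportion $m$ of the bond is converted and the remainder is called. Many contracts, and many timing problems in economics, can be ended by any one of several parties. Simultaneous claims are then settled by seniority, or pro rata, or by drawing lots. We ask which of these conventions ensure that the resulting game has a solution.

The game in question is a Dynkin game with $N$ players, each of whom chooses a stopping time. If player $j$ stops first and alone, at time $t$, then player $i$ receives $X^{ij}_t$. If a set $S$ of players stop first and together, then player $i$ receives $\sum_{j\in S}m_j(S)X^{ij}_t$, where $m(S)$ is a probability vector on $S$. We call the family $m$ a priority rule. It is monotone if the share $m_j(S)$ does not increase when $S$ is enlarged. Every rule which awards the tie according to a random ranking of the players is monotone. We call a rule \emph{universal} if, for all right-continuous integrable payoffs on any filtered probability space, the game has an $\varepsilon$-Nash equilibrium in randomised stopping times for every $\varepsilon>0$.

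For two players the theory is well developed. Zero-sum games with ordered payoffs have a value by Lepeltier and Maingueneau \cite{LM}. A hybrid priority gives the weaker \emph{generalised order condition}, which says that the payoff under a tie lies between the two unilateral payoffs. This is the condition under which \cite{HLW} give criteria for reducing a zero-sum game to an optimal stopping problem; see also Guo \cite{Guo}. Laraki and Solan \cite{LS05,LS13} proved that every two-player game, zero-sum or not, has $\varepsilon$-equilibria, and that randomisation is unnecessary under the generalised order condition. Thus every rule for two players is universal.

For three or more players the basic result is negative. Laraki, Solan and Vieille \cite{LSV} found a three-player game with constant payoffs and no $\varepsilon$-equilibrium for small $\varepsilon$. Existence results have therefore restricted the preferences of the players. Hamad\`ene and Hassani \cite{HH} assume order conditions of war-of-attrition type, \cite{LSV} treat special classes such as symmetric games, and particular Markovian models are solved by Hobson and Liu \cite{HL} and by Christensen and Oli\'u \cite{CO}. In discrete time, Simon, Solan and Tomkowicz \cite{SST} recently proved existence without order conditions for three players, and for any number of players if the filtration is conditionally atomless. They point out that no filtration removes the counterexample in continuous time.

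We leave preferences unrestricted and ask instead what the priority rule must satisfy. Join two players by an edge if each gets a positive share when the two of them tie, and call the result the \emph{tie graph}. An \emph{elimination lottery} is the rule which repeatedly draws one of the remaining claimants, with probabilities proportional to fixed weights, and discards her, until only the winner is left. Our first main result, Theorem~\ref{thm:main}, states that \emph{a monotone rule is universal if and only if its tie graph has no cycle, apart from at most one triangle which is a connected component and on which the rule is an elimination lottery}. Every other monotone rule admits a game with constant payoffs which, for small $\varepsilon$, has no $\varepsilon$-equilibrium in any filtration.

This settles the question for the usual conventions. With equal shares, or equivalently a fair lottery, every three-player game has $\varepsilon$-equilibria, so the phenomenon in \cite{LSV} disappears under the most common way of breaking ties. With four players it returns, and Example~\ref{ex:four} gives an explicit $4\times4$ integer matrix of payoffs. Sharing pro rata to unequal weights fails for three players. For $N\geq4$, every universal monotone rule gives some player absolute priority over some other. To our knowledge, neither the three-player theorem nor these impossibility results were known.

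Our second main result shows how to avoid absolute priority. It is suggested by liquidity constraints, under which players can stop only at the event times of Poisson processes (Liang and Sun \cite{LiangSun}, and \cite{HLW,HLW2}). If the claimants wait for independent Poisson signals with rates $a_j$, then $j$ is served first with probability $a_j/\sum_ka_k$, however large the rates are. We keep these shares, ignore the delay, and let each claimant choose her speed $a_j$ up to a cap $\lambda_j$. Theorem~\ref{thm:speed} states that this game has $\varepsilon$-equilibria for any number of players and all right-continuous integrable payoffs, provided that the filtration carries a Brownian motion. The freedom to choose is essential, because fixed speeds give the pro rata rule.

The existence proofs use several known ideas. We follow \cite{LS13} in using zero-sum value processes to decide when play should end and to punish deviations. The link with linear complementarity, and equilibria in which a public signal selects one player at a time to stop with small probability, are due to Solan and Solan \cite{SS}. The three-player cycle goes back to Flesch, Thuijsman and Vrieze \cite{FTV}, and the filtration serves as a public signal in \cite{SST}. The new part is the analysis of the coefficients $c_{ij}$ which measure the share that $i$ takes from $j$ by joining a tie. For a three-player elimination lottery, and for priority by speed, they factorise into a term depending on $i$ and a term depending on $j$, and this makes the equilibrium conditions linear. Conversely, we construct payoffs which exploit a failure of such a factorisation around a cycle.

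All equilibria below are approximate Nash equilibria, and we make no claim of subgame perfection. The rule is fixed before the payoffs are known, unlike the endogenous sharing rules of Simon and Zame \cite{SZ}.

Section 2 proves two general results which connect the Dynkin game with one-shot games. Section 3 specifies the classification problem and collects some algebra. Section 4 solves the one-shot problems for the rules which turn out to be universal, and Section 5 constructs counterexamples for the others. These are combined in Section 6. Section 7 treats priority by speed.

\section{Multi-player Dynkin games without an order condition}

This section contains two results. The first builds an $\varepsilon$-equilibrium from the solutions of finite-dimensional problems. The second turns a suitable one-shot game into a Dynkin game with no $\varepsilon$-equilibrium.

Let $I=\{1,\dots,N\}$ with $N\geq2$, and let $(\Omega,\mathcal F,\mathbb G=\{\G_t\}_{t\geq0},\Prob)$ satisfy the usual conditions. For $i,j\in I$ let $X^{ij}$ be a right-continuous adapted process with $\E[\sup_t|X^{ij}_t|]<\infty$. Let $\xi^i$ be integrable and $\G_\infty$-measurable. It is paid to $i$ if nobody stops.

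\begin{definition}
A {\em priority rule} assigns to each nonempty $S\subset I$ a probability vector $m(S)=(m_j(S))_{j\in I}$ supported on $S$. It is {\em monotone} if $m_j(S')\leq m_j(S)$ whenever $j\in S\subset S'$.
\end{definition}

Since shares sum to one, a monotone rule ignores claimants who get nothing:
\begin{equation}\label{eq:null}
\mbox{if $D\subset S$ and $m_k(S)=0$ for all $k\in D$, then $m(S)=m(S\setminus D)$.}
\end{equation}

To treat both of our models together, we give player $i$ a set of actions $\mathcal A_i$, in which $0$ means not stopping. The share of $j$ under the action profile $a$ is $s_j(a)$, with $s_j(0)=0$.

\begin{assumption}\label{ass}
One of the following holds.

(1) $\mathcal A_i=\{0,1\}$ and $s_j(a)=m_j(\{i:a_i=1\})$ for a monotone priority rule $m$.

(2) $\mathcal A_i=[0,\lambda_i]$ with $\lambda_i\in(0,\infty)$, and $s_j(a)=a_j/\sum_ka_k$.
\end{assumption}

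In both cases $s_j(a)\leq s_j(0,a_{-i})$ for $j\neq i$.

A pure strategy of player $i$ is a stopping time $\tau_i$ together with a $\G_{\tau_i}$-measurable action $a_i\in\mathcal A_i\setminus\{0\}$. With $\tau_*=\min_i\tau_i$ and $a^*_i=a_i\1_{\{\tau_i=\tau_*\}}$, her payoff is
\[
R^i=\sum_{j\in I}s_j(a^*)X^{ij}_{\tau_*}\1_{\{\tau_*<\infty\}}+\xi^i\1_{\{\tau_*=\infty\}}.
\]
A randomised strategy is a jointly measurable family of pure strategies indexed by $[0,1]$. The players draw their indices uniformly, independently of each other and of $\mathcal F$, and all expectations include these draws. A profile of randomised strategies is an \emph{$\varepsilon$-equilibrium} if no player can raise $\E[R^i]$ by more than $\varepsilon$ by changing her own strategy. It is enough to test pure deviations.

For nonempty $J\subset I$, a \emph{matrix on $J$} always means a real matrix $A=(A_{ij})_{i,j\in J}$ with zero diagonal. We write $A_{\cdot j}$ for its $j$th column and $\|A\|=\max|A_{ij}|$. The entry $A_{ij}$ represents the advantage to $i$ when the game is ended by $j$ and not by herself. The \emph{one-shot game} $\Gamma(A)$ has players $J$, actions $\mathcal A_i$ and payoffs
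\[
g_i(a;A)=\sum_{j\in J}A_{ij}s_j(a),
\]
where the players outside $J$ take the action $0$. Mixed actions have finite support.

\begin{definition}
A mixed Nash equilibrium of $\Gamma(A)$ is {\em terminal} if some player takes a nonzero action with probability one.
\end{definition}

A terminal equilibrium ends the game at once. The next object ends it gradually. In round $n$ player $j_n$ stops with a small probability $q_n$, and $w_n$ is the vector of continuation payoffs after that round.

\begin{definition}
Let $Z_1,Z_2,\dots$ be independent and uniform on $[0,1]$. A {\em $\delta$-relay} for a matrix $A$ on $J$ consists of $w_0\in[0,\|A\|]^J$, an integer $K\geq1$, and triples $(j_n,q_n,w_n)\in J\times[0,\delta]\times[0,\|A\|]^J$, $1\leq n\leq K$, which are measurable functions of $Z_1,\dots,Z_n$, such that

(R1) the coordinate $j_n$ of $w_n$ is zero;

(R2) $w_{n-1}=\E[(1-q_n)w_n+q_nA_{\cdot j_n}\,|\,Z_1,\dots,Z_{n-1}]$;

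(R3) $\E\big[\prod_{n:\,j_n\neq i}(1-q_n)\big]\leq\delta$ for every $i\in J$.

\noindent The relay is {\em deterministic} if it does not depend on the $Z_n$.
\end{definition}

We need the following result on zero-sum games, due to Lepeltier and Maingueneau \cite{LM}; see also \cite[Lemmas 8, 9, 12 and 13]{LS13}. A general $\zeta$ is reduced to $\zeta=0$ by subtracting the martingale $\E[\zeta|\G_t]$.

\begin{proposition}\label{prop:LM}
Let $L\leq U$ be bounded, right-continuous and adapted, and let $\zeta$ be bounded and $\G_\infty$-measurable. The zero-sum Dynkin game with payoffs $(L,U,\zeta)$ has a right-continuous value process $V$ with $L\leq V\leq U$. Put $V_\infty=\zeta$. For a stopping time $\rho$ and $\delta>0$ let
\[
\alpha=\inf\{t\geq\rho:V_t\leq L_t+\delta\},\qquad\beta=\inf\{t\geq\rho:V_t\geq U_t-\delta\}.
\]
Then, for stopping times $\rho\leq\sigma\leq\sigma'\leq\infty$, we have $V_\sigma\leq\E[V_{\sigma'}|\G_\sigma]$ if $\sigma'\leq\alpha$, and $V_\sigma\geq\E[V_{\sigma'}|\G_\sigma]$ if $\sigma'\leq\beta$.
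\end{proposition}

\begin{theorem}\label{thm:reduction}
Suppose that for every nonempty $J\subset I$ and every matrix $A$ on $J$, either $\Gamma(A)$ has a terminal equilibrium, or $A$ has a $\delta$-relay for every $\delta\in(0,1)$. Suppose further that these relays can be taken deterministic, or that there is a $\mathbb G$-Brownian motion. Then the Dynkin game has an $\varepsilon$-equilibrium for every $\varepsilon>0$.
\end{theorem}

\begin{proof}
Truncating the payoffs at a high level changes all expected payoffs by a uniformly small amount. After rescaling we may therefore assume that $|X^{ij}|,|\xi^i|\leq\frac12$. Fix $\delta\in(0,1)$ with $1/\delta$ an integer. We construct a $9\delta$-equilibrium. Let $A_t$ be the matrix on $I$ with entries $X^{ij}_t-X^{ii}_t$. For a matrix $A$, let $\lceil A\rceil$ be obtained by rounding each entry up to a multiple of $\delta$.

\emph{Step 1: the time at which play ends.} For a matrix $A$ on $I$ put
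\[
\phi_i(A)=\inf_{\pi_{-i}}\sup_{a_i}g_i(a_i,\pi_{-i};A),
\]
where the infimum is over independent mixed actions of the other players. The function $\phi_i$ is nonpositive, nondecreasing and $1$-Lipschitz. Define
\[
\underline X^i=\min_{j\neq i}X^{ij},\qquad\gamma^i=\inf\{t\geq0:X^{ii}_t\geq\underline X^i_t\}.
\]
Let $\zeta^i=X^{ii}_{\gamma^i}+\phi_i(A_{\gamma^i})$ if $\gamma^i<\infty$, and $\zeta^i=\xi^i$ otherwise. Set $(L^i_t,U^i_t)=(X^{ii}_t,\underline X^i_t)$ for $t<\gamma^i$ and $L^i_t=U^i_t=\zeta^i$ for $t\geq\gamma^i$. Let $V^i$ be the value process for $(L^i,U^i,\zeta^i)$, and put
\[
\alpha^i=\inf\{t\geq0:V^i_t\leq L^i_t+\delta\}\leq\gamma^i,\qquad\theta=\min_i\alpha^i.
\]
On $\{\theta<\infty\}$ let $J=\{i:\alpha^i=\theta\}$ and $\hat A=\lceil A_\theta\rceil$. The pair $(J,\hat A)$ is $\G_\theta$-measurable and takes finitely many values, and $\|\hat A\|\leq1$. By right-continuity and $\phi_i\leq0$,
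\begin{equation}\label{eq:active}
V^i_\theta\leq X^{ii}_\theta+\delta\qquad\mbox{for }i\in J.
\end{equation}
If $\gamma^i>\theta$, and in particular if $i\notin J$, then row $i$ of $\hat A$ is nonnegative.

\emph{Step 2: the target payoffs.} For each value of $(J,\hat A)$ fix a terminal equilibrium or a $\delta$-relay for the restriction of $\hat A$ to $J$. We extend it to $I$ as follows. In a terminal equilibrium, each $i\notin J$ takes the action $0$. This is a best reply, because her row is nonnegative and any other action lowers the shares of the others. In a relay, for $i\notin J$ we put $w^i_K=0$ and define $w^i_n$ backwards by (R2). Then (R1)--(R3) hold on $I$.

Let $b^i$ be the equilibrium payoff of $i$ in the first case, and $b^i=w^i_0$ in the second. Put $\Xi^i=X^{ii}_\theta+b^i$ on $\{\theta<\infty\}$ and $\Xi^i=\xi^i$ on $\{\theta=\infty\}$. We claim that
\begin{equation}\label{eq:IR}
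V^i_\theta\leq\Xi^i+\delta.
\end{equation}
This is clear if $\theta=\infty$. If $\gamma^i=\theta<\infty$, it holds because $b^i\geq\phi_i(\hat A)\geq\phi_i(A_\theta)$. If $\gamma^i>\theta$ and $i\in J$, it follows from \eqref{eq:active} and $b^i\geq0$. If $i\notin J$, then $i$ does not stop and the others do so with probability at least $1-\delta$. Hence $b^i\geq\min_{j\neq i}\hat A_{ij}-\delta$, while $V^i_\theta\leq\underline X^i_\theta$.

\emph{Step 3: the strategies.} For $h>0$ let $\Delta$ be the largest oscillation of any of the processes $X^{ij},V^i$ on any of the intervals $[\sigma,\sigma+h]$, where $\sigma\in\{\theta,\gamma^1,\dots,\gamma^N\}$ is finite (and $\Delta=0$ if none is finite). By right-continuity we can choose $h$ with $\E[\Delta]\leq\delta$. Put $\rho=\theta+h$. Nobody stops before $\theta$. A player who is simply told to stop uses her largest action.

In the case of a relay, let $t_n=\theta+nh/K$. If the $Z_n$ are needed, we obtain $Z_n$ from the Brownian increment on $[t_{n-1},t_n]$, so that it is $\G_{t_n}$-measurable and independent of $\G_{t_{n-1}}$. At time $t_n$ player $j_n$ stops with probability $q_n$, using her private randomisation. Nobody stops at any other time.

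In the case of a terminal equilibrium, it is played at time $\theta$. Fix a player $k\in J$ who stops with probability one. The other players, if they have not stopped at $\theta$, follow a threat against $k$. Let $j(t)$ be the least $j\neq k$ with $X^{kj}_t=\underline X^k_t$, and let $\beta=\inf\{t\geq\rho:V^k_t\geq U^k_t-\delta\}$. Note that $\beta\leq\gamma^k$ if $\gamma^k\geq\rho$. The threat is:

(a) if $\gamma^k<\rho$, player $j(\gamma^k)$ stops at $\rho$;

(b) if $\beta<\gamma^k$, player $j(\beta)$ stops at $\beta$;

(c) if $\beta=\gamma^k<\infty$, the opponents of $k$ use at time $\beta$ a mixed profile, fixed in advance for each value of $\lceil A_\beta\rceil$, which attains $\phi_k(\lceil A_\beta\rceil)$ up to $\delta$; if player $j(\beta)$ has not stopped, she stops at $\beta+h$;

(d) if $\beta=\infty$, nobody stops.

Let $R^i_*$ be the payoff of $i$ under this profile, and let $R^i$ be her payoff when she deviates to a pure strategy $(\tau,a)$. In the next two steps we show that
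\begin{align}
\E[R^i_*|\G_\theta]&\geq\Xi^i-3\delta-\E[\Delta|\G_\theta],\label{eq:low}\\
\E[R^i|\G_\theta]&\leq\Xi^i+3\delta+2\E[\Delta|\G_\theta]\qquad\mbox{on }\{\tau\geq\theta\}.\label{eq:up}
\end{align}
Both are trivial on $\{\theta=\infty\}$.

\emph{Step 4: a terminal equilibrium.} The entries of $\hat A-A_\theta$ lie in $[0,\delta]$. This gives \eqref{eq:low}. It also gives \eqref{eq:up} for $i\neq k$, since the game then ends at $\theta$. For $i=k$, by the equilibrium property, it suffices to show that her expected payoff when nobody stops at $\theta$ is at most $X^{kk}_\theta+3\delta+2\E[\Delta|\G_\theta]$.

If $\tau<\rho$ or $\gamma^k<\rho$, this payoff is at most $X^{kk}_\theta+2\Delta$, because $\underline X^k\leq X^{kk}$ at time $\gamma^k$. On the remaining event, which belongs to $\G_\rho$, its average over the private draws is at most $V^k_{\tau\wedge\beta}+2\delta+\Delta$. Indeed, if $\tau<\beta$ it equals $L^k_\tau$. If $\tau\geq\beta$, it is at most $U^k_\beta\leq V^k_\beta+\delta$ in case (b), at most $X^{kk}_\beta+\phi_k(A_\beta)+2\delta+\Delta$ in case (c), and equal to $\xi^k=V^k_\infty$ in case (d). On this event, Proposition~\ref{prop:LM} and \eqref{eq:active} give
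\[
\E[V^k_{\tau\wedge\beta}|\G_\rho]\leq V^k_\rho\leq X^{kk}_\theta+\delta+\Delta,
\]
and the required bound follows.

\emph{Step 5: a relay.} By (R2), $w^i_0$ is the expectation of a reward equal to $\hat A_{ij}$ if $j$ ends the relay and to $w^i_K$ if nobody does. In the first case $R^i_*-X^{ii}_\theta$ falls short of this reward by at most $\delta+\Delta$. In the second case, which has probability at most $\delta$, it falls short by at most $2$. This proves \eqref{eq:low}.

For \eqref{eq:up}, put
\[
\Pi_n=\prod_{l\leq n:\,j_l\neq i}(1-q_l),\qquad M_n=\sum_{l\leq n}\Pi_{l-1}q_l\hat A_{ij_l}+\Pi_nw^i_n.
\]
By (R1), $M_n-M_{n-1}=\Pi_{n-1}[(1-q_n)w^i_n+q_n\hat A_{ij_n}-w^i_{n-1}]$. Hence $M$ is a $(\G_{t_n})$-martingale with $M_0=b^i$. Let $\nu=\min\{n\geq1:t_n\geq\tau\}\wedge K$, which is a stopping time for this filtration. If $\tau\leq t_K$, the average of $R^i-X^{ii}_\theta$ over the private draws is at most
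\[
\Delta+\sum_{l<\nu}\Pi_{l-1}q_l\hat A_{ij_l}+\delta\leq M_\nu+2\delta+\Delta,
\]
since a tie has probability at most $\delta$ and $w^i_\nu\geq0$. If $\tau>t_K$, it is at most $M_K+\Pi_K+\Delta$. Optional stopping and (R3) give \eqref{eq:up}.

\emph{Step 6: conclusion.} On $\{\tau<\theta\}$ we have $R^i=L^i_\tau\leq V^i_\tau$. Since $\theta\leq\alpha^i$, Proposition~\ref{prop:LM} and \eqref{eq:IR} give $\E[R^i\1_{\{\tau<\theta\}}]\leq\E[(\Xi^i+\delta)\1_{\{\tau<\theta\}}]$. Together with \eqref{eq:up} and \eqref{eq:low}, this yields $\E[R^i]\leq\E[\Xi^i]+5\delta\leq\E[R^i_*]+9\delta$.
\end{proof}

Our second result concerns case (1) of Assumption~\ref{ass}. There a mixed profile is a vector $p$ of stopping probabilities. Inequalities between vectors are understood coordinatewise.

\begin{definition}
A matrix $A$ on $J$ is {\em infeasible} if there is no nonzero $y\geq0$ with $Ay\geq0$. It is an {\em obstruction} if it is infeasible and $\Gamma(A)$ has no terminal equilibrium.
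\end{definition}

By the minimax theorem, $A$ is infeasible if and only if $u^\top A<0$ for some $u\geq0$. As in the example of \cite{LSV}, non-existence comes from the possibility of stopping immediately after time zero.

\begin{theorem}\label{thm:obstruction}
Let $m$ be a monotone rule with an obstruction on some $J\subset I$. Then there are constant payoffs $X^{ij},\xi^i$ and $\varepsilon_0>0$ such that the Dynkin game has no $\varepsilon_0$-equilibrium, whatever the filtered probability space.
\end{theorem}

\begin{proof}
Scale the obstruction so that $\|A\|\leq1$. Choose a probability vector $u$ on $J$ and $c\in(0,1]$ with $u^\top A\leq-c$. Call the players in $I\setminus J$ outsiders. For $i\in J$ put $X^{ij}=A_{ij}$ if $j\in J$, $X^{ij}=1$ if $j\notin J$, and $\xi^i=-1$. For an outsider $o$ put $X^{oo}=-1$, and let all her other payoffs be zero.

Consider an $\varepsilon$-equilibrium. Let $\Theta$ be the total realised share of the outsiders. Each outsider can secure zero by never stopping, so $\E[\Theta]\leq N\varepsilon$. Let $D$ be the event that nobody stops at time $0$. If $i\in J$ replaces $\tau_i$ by $t>0$ on $\{\tau_i>0\}$, her payoff tends to $R^i\1_{D^c}$ as $t\downarrow0$. Hence $\E[R^i\1_D]\geq-\varepsilon$. Since $\sum_iu_iR^i\leq-c+2\Theta$ in every outcome,
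\[
c\,\Prob(D)\leq(2N+1)\varepsilon.
\]

For $p\in[0,1]^I$ let $S$ be the random set which contains each $i$ independently with probability $p_i$, and put $m(\emptyset)=0$. For $i\in J$ define
\[
\bar g_i(p)=\E\Big[\sum_{j\in I}X^{ij}m_j(S)\Big],\qquad r_i(p)=\max\{\bar g_i(1,p_{-i}),\bar g_i(0,p_{-i})\}-\bar g_i(p),
\]
and let
\[
F(p)=\prod_{i\in I}(1-p_i)+\sum_{o\notin J}\E[m_o(S)]+\sum_{i\in J}r_i(p).
\]
Take $\hat p_i=\Prob(\tau_i=0|\mathcal F)$, which is $\G_0$-measurable. The equilibrium payoff of $i\in J$ is at most $\E[\bar g_i(\hat p)]+\Prob(D)$. She can obtain $\E[\bar g_i(\hat p)+r_i(\hat p)]$ in the limit $t\downarrow0$, by stopping at $0$ or at $t$ according to which term attains the maximum. Thus $\E[r_i(\hat p)]\leq\varepsilon+\Prob(D)$. It follows that $\E[F(\hat p)]\leq C\varepsilon$, where $C$ depends only on $N$ and $c$. As $F$ is continuous and nonnegative, it remains to show that it has no zero.

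Suppose that $F(p)=0$. Then almost surely $S\neq\emptyset$ and the outsiders have no share, so $S\cap J\neq\emptyset$. By independence, $p_k=1$ for some $k\in J$. For $i\in J$ the outsiders have no share in $S\cup\{i\}$ either. By \eqref{eq:null}, deleting them changes neither $\bar g_i(p)$ nor $\bar g_i(1,p_{-i})$. Deleting them cannot increase $\bar g_i(0,p_{-i})$: by monotonicity their shares, which are worth $1$ to player $i$, either pass to members of $J$ or disappear. Hence the restriction of $p$ to $J$ is a terminal equilibrium of $\Gamma(A)$, a contradiction.
\end{proof}

\section{Hybrid priorities: problem specification and auxiliary results}

\subsection{Specification of the classification problem}

In Sections 3--6 we work in case (1) of Assumption~\ref{ass}, so $m$ is a monotone rule.

\begin{definition}
The rule $m$ is {\em universal} if, for every filtered probability space and all payoffs as in Section 2, the Dynkin game has an $\varepsilon$-equilibrium for every $\varepsilon>0$.
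\end{definition}

For $i\neq j$ write $m_{ij}=m_i(\{i,j\})$. We say that $i$ is \emph{senior} to $j$, written $i\succ j$, if $m_{ij}=1$. We say that $i$ and $j$ are \emph{neighbours}, written $i\sim j$, if $0<m_{ij}<1$. The \emph{tie graph} has vertex set $I$ and an edge between any two neighbours.

If $i\succ j$ and $i,j\in S$, then $m_j(S)=0$, and so $m(S)=m(S\setminus\{j\})$ by \eqref{eq:null}. If $i\succ j\succ k$, then $m_i(\{i,j,k\})=1$, and so $i\succ k$. Thus seniority is a strict partial order, and neighbours are exactly the incomparable pairs.

\begin{definition}
Let $E_i$ be independent exponential variables with rates $v_i>0$. The {\em elimination lottery} with weights $v$ is the rule $m^v_j(S)=\Prob(E_j=\max_{i\in S}E_i)$.
\end{definition}

Discarding claimants in increasing order of $E_i$ gives the description in the introduction. Every ranking has positive probability, so $m^v_j(S)$ is positive for $j\in S$ and decreases strictly when $S$ is enlarged. For distinct $i,j,k$,
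\begin{equation}\label{eq:elim}
m^v_{ij}=\frac{v_j}{v_i+v_j},\qquad m^v_{jk}-m^v_j(\{i,j,k\})=\Prob(E_k<E_j<E_i)=\frac{v_k\,m^v_{ij}}{v_i+v_j+v_k}.
\end{equation}
Equal weights give equal shares.

\subsection{Some auxiliary results}

Let $A$ be a matrix on $J$ and $p\in[0,1]^J$. The gain of player $i$ from stopping in $\Gamma(A)$ is
\begin{equation}\label{eq:gain}
G_i=g_i(1,p_{-i};A)-g_i(0,p_{-i};A)=-\sum_{j\neq i}A_{ij}\,c_{ij}\,p_j,
\end{equation}
where
\[
c_{ij}=c_{ij}(p)=\E\big[m_j(S\cup\{j\})-m_j(S\cup\{i,j\})\big]
\]
and $S$ contains each $k\in J\setminus\{i,j\}$ independently with probability $p_k$. We have $m_{ij}\prod_{k\neq i,j}(1-p_k)\leq c_{ij}\leq1$, and $c_{ij}=0$ if $j\succ i$. The profile $p$ is an equilibrium if and only if
\begin{equation}\label{eq:NE}
p_i>0\ \Rightarrow\ G_i\geq0,\qquad p_i<1\ \Rightarrow\ G_i\leq0\qquad(i\in J).
\end{equation}

\begin{lemma}\label{lem:leaf}
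Suppose that the nonempty set $J$ contains no cycle of the tie graph of length three or four. Then some $k\in J$ is senior to no member of $J$ and has at most one neighbour in $J$.
\end{lemma}

\begin{proof}
Call a member of $J$ minimal if she is senior to no member of $J$. Every other member is senior to a minimal one. Minimal players are neighbours of each other, so there are at most two. If there is one, she has no neighbour. Suppose that there are two, $k$ and $l$, with further neighbours $k'\sim k$ and $l'\sim l$. Then $k'\succ l$ and $l'\succ k$, so $k'\neq l'$. By transitivity $k'$ and $l'$ are incomparable. Hence $k\sim l\sim l'\sim k'\sim k$, a contradiction.
\end{proof}

When $J=\{1,\dots,n\}$ we read indices modulo $n$.

\begin{lemma}\label{lem:cyclic}
Let $A$ be a matrix on $\{1,\dots,n\}$ whose only negative entries are the $A_{i,i-1}$. If $Ay<0$ for some $y>0$, then $A$ is infeasible.
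\end{lemma}

\begin{proof}
Given a nonzero $z\geq0$, let $t=\max_jz_j/y_j>0$ be attained at $j$. Then $(Az)_{j+1}\leq t(Ay)_{j+1}<0$.
\end{proof}

Recall that $A$ is a \emph{$Q$-matrix} if for every $y\in\mathbb R^J$ there is $z\geq0$ with $y+Az\geq0$ and $z^\top(y+Az)=0$. The next lemma is a version of a dichotomy in \cite{SS}.

\begin{lemma}\label{lem:box}
Let $A$ be a matrix on $J$ and $\lambda\in(0,\infty)^J$. At least one of the following holds.

(1) There is a nonzero $a\in\prod_j[0,\lambda_j]$ such that $a_i>0$ implies $(Aa)_i\leq0$, and $a_i<\lambda_i$ implies $(Aa)_i\geq0$.

(2) $A$ is a $Q$-matrix and each of its columns has a negative entry.
\end{lemma}

\begin{proof}
Suppose that (1) fails. No column $A_{\cdot j}$ is nonnegative, since otherwise $a=\lambda_je_j$ satisfies (1), where $e_j$ is the unit vector. Fix $y$. By Brouwer's theorem, the map sending $a$ to the projection of $a-Aa-y/n$ onto $\prod_j[0,\lambda_j]$ has a fixed point $a^n$. It satisfies the implications in (1) with $Aa^n+y/n$ in place of $Aa$. Every limit point of $(a^n)$ satisfies the implications themselves, so $a^n\to0$. For large $n$ no upper constraint binds, and $z=na^n$ has the required properties.
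\end{proof}

\section{Auxiliary one-shot games: existence}

\subsection{Case of no cycle}

\begin{proposition}\label{prop:forest}
Suppose that the nonempty set $J$ contains no cycle of the tie graph. Then $\Gamma(A)$ has a terminal equilibrium for every matrix $A$ on $J$.
\end{proposition}

\begin{proof}
We use induction on $|J|$. Take $k$ as in Lemma~\ref{lem:leaf}. By \eqref{eq:gain}, $G_k=0$ if $k$ has no neighbour, and $G_k=-A_{kl}c_{kl}p_l$ if her neighbour is $l$. If she has no neighbour, or if $A_{kl}\leq0$, then stopping is always a best reply for $k$. Put $p_k=1$ and let the others play a Nash equilibrium of the resulting finite game. If $A_{kl}>0$, then not stopping is always a best reply. Put $p_k=0$ and apply the induction hypothesis to $J\setminus\{k\}$.
\end{proof}

\subsection{Case of a triangle with an elimination lottery}

The relay in the next lemma is the cycle of \cite{FTV}.

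\begin{lemma}\label{lem:FTV}
Suppose that $|J|\leq3$ and that (2) of Lemma~\ref{lem:box} holds. Then $A$ has a deterministic $\delta$-relay for every $\delta\in(0,1)$.
\end{lemma}

\begin{proof}
Taking $y<0$ in the definition of a $Q$-matrix gives $z\geq0$ with $Az>0$. So every row has a positive entry, while every column has a negative one. This forces $|J|=3$, with exactly one negative entry in each row and column. Label the players so that $A_{i,i-1}<0<A_{i,i+1}$, and put $r_j=A_{j+1,j-1}/|A_{j+1,j}|$. Then $r_jz_{j-1}>z_j$ for each $j$, so $r_1r_2r_3>1$. The cyclic system $x_j=1+x_{j-1}/r_j$ therefore has a solution with all $x_j>1$. Put $\pi_j=1/x_j$ and $f_j=\pi_jA_{j-1,j}\,e_{j-1}$. Since $\pi_j=(1-\pi_j)r_j\pi_{j-1}$, comparison of the three coordinates gives
\[
f_j=\pi_jA_{\cdot j}+(1-\pi_j)f_{j-1}.
\]

Let phase $j$ consist of $n$ rounds in which player $j$ stops with probability $q$, where $(1-q)^n=1-\pi_j$ and $n$ is so large that $q\leq\delta$. Starting from $f_{j-1}$ at the end of the phase, the backward recursion (R2) moves along the segment from $f_{j-1}$ to $f_j$. All points of this segment are nonnegative with $j$th coordinate zero. Play the phases in the order $3,2,1,3,2,1,\dots$, and stop after enough cycles for (R3) to hold.
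\end{proof}

\begin{proposition}\label{prop:three}
Suppose that $|J|=3$ and that $m$ is an elimination lottery on $J$. Then for every matrix $A$ on $J$, either $\Gamma(A)$ has a terminal equilibrium, or $A$ has a deterministic $\delta$-relay for every $\delta\in(0,1)$.
\end{proposition}

\begin{proof}
Normalise the weights to sum to one, and put $\psi_k=(1-v_k)^{-1}-p_k>0$. For $\{i,j,k\}=J$, \eqref{eq:elim} gives
\[
c_{ij}=\frac{v_j}{1-v_k}(1-p_k+p_kv_k)=v_j\psi_k.
\]
The substitution $a_j=v_jp_j/\psi_j$ maps $p_j\in[0,1]$ increasingly onto $[0,1-v_j]$, and turns \eqref{eq:gain} into
\[
G_i=-\psi_j\psi_k\,(Aa)_i.
\]
Apply Lemma~\ref{lem:box} with $\lambda_j=1-v_j$. In case (2) we use Lemma~\ref{lem:FTV}. In case (1) we may assume that $a_k=\lambda_k$ for some $k$. Indeed, otherwise $Aa\geq0$ with equality on the support of $a$, and we can scale $a$ up until it reaches a cap. The corresponding $p$ satisfies \eqref{eq:NE} and has $p_k=1$.
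\end{proof}

\section{Auxiliary one-shot games: obstructions}

We start with an example which can be checked by hand.

\begin{example}\label{ex:four}
Let $N=4$, let $m_j(S)=1/|S|$ for $j\in S$, and let
\[
A=\begin{pmatrix}0&1&0&-1\\-5&0&2&1\\4&-1&0&0\\1&0&-3&0\end{pmatrix}.
\]
Then $A$ is an obstruction. The Dynkin game with $X^{ij}=A_{ij}$ and $\xi^i=-5$ has no $\varepsilon$-equilibrium for small $\varepsilon$.
\end{example}

To see this, note that $Ay<0$ for $y=(20,81,7,82)$, so $A$ is infeasible by Lemma~\ref{lem:cyclic}. If $k,l$ are the two players other than $i,j$, then $c_{ij}=f(p_k,p_l)$, where $f(s,t)=\frac12-\frac{s+t}3+\frac{st}4$ is positive and decreasing in each variable. Hence
\begin{align*}
G_1&=(p_4-p_2)(\tfrac12-\tfrac13p_3),&G_2&=5c_{21}p_1-2c_{23}p_3-c_{24}p_4,\\
G_3&=c_{32}p_2-4c_{31}p_1,&G_4&=3c_{43}p_3-c_{41}p_1.
\end{align*}
Let $p$ be a terminal equilibrium. Suppose that $p_1=0$. Then $p_2>0$ would give $p_3=1$ and $G_2<0$. So $p_2=0$, hence $p_4=0$ and $p_3=1$, and then $G_4>0$, which is impossible. If $p_1>0=p_2$, we get in turn $p_3=0$, $p_4=0$ and $G_2>0$, which is also impossible. Thus $p_1,p_2>0$, then $p_4\geq p_2>0$, and then $p_3>0$. So all $G_i\geq0$.

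From $G_3\geq0$ we get $4p_1f(1,p_4)\leq f(p_1,p_4)$. This excludes $p_1=1$, and it shows that $p_3=1$ would give $G_2<0$. Therefore $G_1=0$ and $p_2=p_4=1$. Now $12G_3=2-5p_1$ and $12G_2=14p_1-6-6p_1p_3$, so $\frac37\leq p_1\leq\frac25$, a contradiction. The stated payoffs are a multiple of those in the proof of Theorem~\ref{thm:obstruction}.

\subsection{Case of a triangle}

Let $\Lambda=\{(s,t)\in(0,1]^2:\max(s,t)=1\}$. We use the following observation twice. If $c,c'$ are positive affine functions on $[0,1]$ and $b>0$, then
\begin{equation}\label{eq:pin}
\frac{t}{c(t)}=b\,\frac{s}{c'(s)}\quad\mbox{has at most one solution $(s,t)\in[0,1]^2$ with $\max(s,t)=1$.}
\end{equation}
This holds because both sides are strictly increasing.

\begin{proposition}\label{prop:rigid}
Let $T$ be a triangle of the tie graph. If there is no obstruction on $T$, then $m$ is an elimination lottery on $T$.
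\end{proposition}

\begin{proof}
Let $T=\{1,2,3\}$. For $\{i,j,k\}=T$ put $d_{ij}=m_{jk}-m_j(T)\geq0$, so that $c_{ij}=c_{ij}(p_k)=(1-p_k)m_{ij}+p_kd_{ij}$. Take $b\in(0,\infty)^3$ with $b_1b_2b_3<1$, and put $A_{i,i-1}=-1$ and $A_{i,i+1}=b_i$. There is $y>0$ with $b_iy_{i+1}<y_{i-1}$ for all $i$, so $A$ is infeasible by Lemma~\ref{lem:cyclic}. By hypothesis $\Gamma(A)$ has a terminal equilibrium $p$. The gains are
\begin{align*}
G_1&=p_3c_{13}(p_2)-b_1p_2c_{12}(p_3),\\
G_2&=p_1c_{21}(p_3)-b_2p_3c_{23}(p_1),\\
G_3&=p_2c_{32}(p_1)-b_3p_1c_{31}(p_2).
\end{align*}
If $p_i>0=p_{i-1}$, then $G_i\geq0$ forces $p_{i+1}=0$, although $G_{i+1}>0$. Hence all $p_i>0$ and all $G_i\geq0$. Multiplying the three inequalities gives
\begin{equation}\label{eq:product}
c_{13}c_{21}c_{32}\geq b_1b_2b_3\,c_{12}c_{23}c_{31}.
\end{equation}

We first deal with vanishing $d_{ij}$. Suppose that $d_{23}>0$ and take $b=(1,n,\frac1{2n})$. As $n\to\infty$, $G_2\geq0$ gives $p_3\to0$, and then $G_1\geq0$ gives $p_2\to0$. So $p_1=1$ for large $n$, and $G_3\geq0$ gives $d_{32}>0$. The labelling was arbitrary, so $d_{ij}$ and $d_{ji}$ vanish together. They cannot vanish for two different pairs, because $d_{31}=d_{32}=0$ implies $m_3(T)=d_{31}+d_{32}=0$ and so $d_{23}=m_{31}>0$. We may therefore label the players so that $d_{13},d_{31},d_{23},d_{32}>0$.

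For $(s,t)\in\Lambda$ put
\[
H(s,t)=\frac{m_{12}\,c_{23}(s)\,c_{31}(t)}{m_{21}\,c_{32}(s)\,c_{13}(t)}.
\]
Take $\kappa\in(0,1)$ and
\[
b_3=\frac{t\,c_{32}(s)}{s\,c_{31}(t)},\qquad b_2=n,\qquad b_1=\frac{\kappa}{nb_3}.
\]
As before, $p_3\to0$ as $n\to\infty$. For large $n$ we thus have $G_3=0$ and $\max(p_1,p_2)=1$, so $(p_1,p_2)=(s,t)$ by \eqref{eq:pin}. Letting $n\to\infty$ and then $\kappa\uparrow1$ in \eqref{eq:product} gives $H(s,t)\leq1$. Exchanging players $1$ and $2$ gives the reverse inequality.

So $H=1$ on $\Lambda$. Hence $c_{23}/c_{32}$ and $c_{31}/c_{13}$ are constant on $[0,1]$, and
\begin{equation}\label{eq:rigid}
m_{12}m_{23}m_{31}=m_{21}m_{32}m_{13},\qquad\frac{d_{23}}{m_{23}}=\frac{d_{32}}{m_{32}},\qquad\frac{d_{31}}{m_{31}}=\frac{d_{13}}{m_{13}}.
\end{equation}
By the first identity, $m$ agrees on pairs with $m^v$, where $v=(m_{31}/m_{13},m_{32}/m_{23},1)$. By \eqref{eq:elim}, $m^v$ also satisfies \eqref{eq:rigid}. The differences $\ell_j=m_j(T)-m^v_j(T)$ therefore satisfy $\ell_3/m_{23}=\ell_2/m_{32}$ and $\ell_1/m_{31}=\ell_3/m_{13}$. They have a common sign and sum to zero, so they vanish.
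\end{proof}

\emph{For the rest of this section we assume that $m$ is an elimination lottery on every triangle.} For a triangle $T$, write $c^T_{ij}$ for the coefficients in \eqref{eq:gain} when $J=T$. Let $\mu\in(0,1]$ be a common lower bound for all $m_{ij}$ with $i\sim j$, all $c^T_{ij}(p)$, and all $m_j(S)$ with $j\in S\subset T$. Put $B=3/\mu$.

On a triangle $T=\{1,2,3\}$ let $C$ be the matrix with $C_{i,i-1}=-1$ and $C_{i,i+1}=B$. Its gains satisfy
\begin{equation}\label{eq:C}
p_i=1\ \Rightarrow\ G_{i-1}\leq-2,\qquad\quad p_i=1,\ p_{i-1}=0\ \Rightarrow\ G_{i+1}>0.
\end{equation}
In an equilibrium, $p_i=1$ would thus give $p_{i-1}=0$, then $p_{i+1}=1$, and then $G_i<0$. So $\Gamma(C)$ has no terminal equilibrium. The same argument applies if each gain is increased by an amount in $[0,1]$.

\subsection{Case of four players}

\begin{proposition}\label{prop:K4}
If $J$ consists of four mutual neighbours, then there is an obstruction on $J$.
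\end{proposition}

\begin{proof}
Suppose that there is none. The first identity in \eqref{eq:rigid} holds on every triangle, so there are weights $v$ such that $m=m^v$ on all proper subsets of $J$. Give the label $1$ to a player with $m_1(J)\leq m^v_1(J)$, and label the others $2,3,4$ in any order. Then for some $\mu'>0$ and all $p$,
\begin{equation}\label{eq:K4c}
c_{i1}\geq\mu',\qquad c_{ij}\geq\mu'(1-p_kp_l)\quad\mbox{for }\{i,j,k,l\}=J.
\end{equation}

Fix $(s,t)\in\Lambda$, and write $c^*_{ij}$ for the value of $c_{ij}$ at $p^*=(0,s,0,t)$. For $\eta\in(0,\frac14)$ put $\kappa=1-2\eta$, $y=(\eta^3,sc^*_{12},\eta^3,tc^*_{14})$ and $A_{ij}=P_{ij}/y_j$, where
\[
P=\begin{pmatrix}0&\kappa&0&-1\\-1&0&\eta&\kappa\\P_{31}&-1&0&P_{34}\\\eta&\eta&-1&0\end{pmatrix},\qquad(P_{31},P_{34})=(\eta,\kappa)\ \mbox{ or }\ (\kappa,\eta).
\]
The row sums of $P$ are negative, so $Ay<0$ and $A$ is infeasible. Let $p$ be a terminal equilibrium, and put $x_j=p_j/y_j$, so that $G_i=-\sum_jP_{ij}c_{ij}x_j$.

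All $p_i$ are positive. For suppose that $p_i>0=p_{i-1}$. If $i\neq1$, then $G_i\geq0$ and \eqref{eq:K4c} give $p_{i+1}=p_{i+2}=0$, although $G_{i+1}>0$. If $i=1$, we get $p_2=0$, then $p_3=0$ by the previous case, and again $G_2>0$. Hence all $G_i\geq0$.

Now let $\eta\to0$. From $G_3\geq0$ and \eqref{eq:K4c} we get $x_1=O(\eta^{-1})$, so $p_1\to0$. Then $G_2\geq0$ gives $x_3=O(\eta^{-2})$, so $p_3\to0$. For small $\eta$ we therefore have $\max(p_2,p_4)=1$ and $G_1=0$. Any limit point of $p$ satisfies $c_{14}p_4/y_4=c_{12}p_2/y_2$. When $p_3=0$, the coefficients $c_{14}$ and $c_{12}$ are positive affine functions of $p_2$ and $p_4$ respectively. Hence $p\to p^*$ by \eqref{eq:pin}.

For the first choice of $(P_{31},P_{34})$, multiply the inequalities $c_{14}x_4\geq\kappa c_{12}x_2$ and $c_{32}x_2\geq\kappa c_{34}x_4$. For the second, multiply $c_{14}x_4\geq\kappa c_{12}x_2$, $c_{21}x_1\geq\kappa c_{24}x_4$ and $c_{32}x_2\geq\kappa c_{31}x_1$. In the limit we obtain
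\begin{align}
c^*_{14}c^*_{32}&\geq c^*_{12}c^*_{34},\label{eq:testA}\\
c^*_{14}c^*_{21}c^*_{32}&\geq c^*_{12}c^*_{24}c^*_{31}.\label{eq:testB}
\end{align}

Exchanging players $2$ and $4$ reverses \eqref{eq:testA}, so it is an equality on $\Lambda$, and by continuity also at $(s,t)=(0,1)$ and $(1,0)$. By \eqref{eq:elim}, these two equalities say that each of
\[
\frac{m_{i2}}{m_{i4}}\cdot\frac{v_4}{v_i+v_2+v_4}\qquad\mbox{and}\qquad\frac{m_{i4}}{m_{i2}}\cdot\frac{v_2}{v_i+v_2+v_4}
\]
takes the same value for $i=1$ and $i=3$. Multiplying them gives $v_1=v_3$. Any other player could have been labelled $3$, so all the weights are equal.

Finally take $s=t=1$. Then $c^*_{14}=c^*_{21}=c^*_{32}=c^*_{12}=\frac16$, $c^*_{24}=\frac12$ and $c^*_{31}=\frac13-m_1(J)\geq\frac1{12}$. So \eqref{eq:testB} gives $\frac1{216}\geq\frac1{144}$, a contradiction.
\end{proof}

In the remaining configurations of four players some player is senior to another.

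\begin{proposition}\label{prop:four}
There is an obstruction on $J=\{1,2,3,4\}$ in each of the following cases:

(1) $1\sim2\sim3\sim4\sim1$, with $1\succ3$ and $2\succ4$;

(2) $\{1,2,3\}$ is a triangle, $4\sim1$ and $2\succ4$;

(3) $\{1,2,3\}$ is a triangle, $4\sim1$, $4\succ2$ and $4\succ3$.
\end{proposition}

\begin{proof}
The three constructions are given in Appendix~\ref{app}.
\end{proof}

\subsection{Case of two triangles}

\begin{proposition}\label{prop:two}
If $T$ and $T'$ are disjoint triangles with no edge between them, then there is an obstruction on $T\cup T'$.
\end{proposition}

\begin{proof}
Every member of $T$ is comparable with every member of $T'$. By transitivity all these comparisons go the same way, say with $T$ senior. Let $A$ equal $C$ on $T$ and on $T'$. For $i\in T$ and $j\in T'$ put $A_{ij}=-1$ and $A_{ji}=-B^2$. If $u$ equals $B$ on $T$ and $1$ on $T'$, then $u^\top A<0$, so $A$ is infeasible.

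The gain of a member of $T$ is her gain in $\Gamma(C)$ plus the expected share which she takes from $T'$, and the latter lies in $[0,1]$. So in an equilibrium $p_i<1$ for all $i\in T$. The gains of the members of $T'$ are their gains in $\Gamma(C)$ multiplied by $\prod_{i\in T}(1-p_i)>0$. Hence none of them stops with probability one either.
\end{proof}

\section{Classifying the priority rules}

We now combine the results on one-shot games with Theorems~\ref{thm:reduction} and~\ref{thm:obstruction}.

\begin{theorem}\label{thm:main}
A monotone priority rule on $N\geq2$ players is universal if and only if one of the following holds:

(1) the tie graph has no cycle;

(2) the tie graph has exactly one cycle, this cycle is a triangle which forms a connected component, and the rule is an elimination lottery on this triangle.

If neither holds, there are constant payoffs and $\varepsilon_0>0$ such that the Dynkin game has no $\varepsilon_0$-equilibrium on any filtered probability space.
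\end{theorem}

\begin{proof}
Assume (1) or (2). We verify the hypothesis of Theorem~\ref{thm:reduction}, with deterministic relays, for a matrix $A$ on $J$. If $J$ contains no cycle we use Proposition~\ref{prop:forest}. If $J$ is the triangle $T$ we use Proposition~\ref{prop:three}. It remains to consider $J\supsetneq T$. A player outside $T$ has no neighbour in $T$, so by transitivity she is senior to all of $T$ or junior to all of $T$. Let $J^+$ and $J^-$ be the corresponding parts of $J\setminus T$. Neither contains a cycle.

If $J^+\neq\emptyset$, take a terminal equilibrium on $J^+$ and let nobody else stop. A player senior to all of $J\setminus J^+$ stops with probability one, so the members of $J\setminus J^+$ have zero gain. If $J^+=\emptyset$, take a terminal equilibrium on $J^-$, and let $T$ play a Nash equilibrium of the resulting three-player game. This multiplies the gains of the members of $J^-$ by $\prod_{i\in T}(1-p_i)\geq0$, which preserves \eqref{eq:NE}. In both cases we have a terminal equilibrium on $J$. Hence the rule is universal.

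For the remaining assertions, by Theorem~\ref{thm:obstruction} it suffices to show that a rule with no obstruction satisfies (1) or (2). By Proposition~\ref{prop:rigid}, it is an elimination lottery on every triangle. Suppose that a player $o$ outside a triangle $T$ has a neighbour in $T$. If she has three, Proposition~\ref{prop:K4} gives an obstruction. If she is junior to a member of $T$, so does Proposition~\ref{prop:four}(2). If she is senior to two members, so does Proposition~\ref{prop:four}(3). Otherwise she has two neighbours in $T$ and is senior to the third member. Then Proposition~\ref{prop:four}(2) applies to the triangle formed by $o$ and her two neighbours.

Thus every triangle is a connected component, and by Proposition~\ref{prop:two} there is at most one. Remove it if it exists. The remaining graph has no triangle, so a cycle of length four in it would have no chord, and this is excluded by Proposition~\ref{prop:four}(1). By Lemma~\ref{lem:leaf}, every nonempty set of remaining players has a member with at most one neighbour in that set. Hence the remaining graph has no cycle.
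\end{proof}

\begin{corollary}\label{cor:rules}
(1) Equal sharing is universal if and only if $N\leq3$.

(2) The pro rata rule $m_j(S)=\lambda_j/\sum_{k\in S}\lambda_k$, with positive weights, is universal if and only if $N=2$, or $N=3$ and the weights are equal.

(3) If $N\geq4$, every universal monotone rule makes some player senior to another.

(4) Suppose that the players are divided into ranked classes, and that a tie is shared equally among the claimants of the highest class present. This rule is universal if and only if no class has more than three members and at most one class has three.
\end{corollary}

\begin{proof}
All these rules are monotone, and only the case $N=3$ of (2) needs a computation. There
\[
\frac{d_{ij}}{m_{ij}}=\frac{\lambda_i+\lambda_j}{\lambda_i+\lambda_j+\lambda_k}\cdot\frac{\lambda_j}{\lambda_j+\lambda_k}.
\]
For an elimination lottery this ratio is symmetric in $i$ and $j$ by \eqref{eq:elim}, which forces $\lambda_i=\lambda_j$.
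\end{proof}

\begin{example}
Suppose that a tie is won by the claimant with the smallest latency, where the latencies are independent and that of player $i$ is uniform on $[i,i+\ell]$. For $0<\ell\leq2$ the tie graph is a path or has no edges, and the rule is universal for every $N$. For $\ell>2$ and $N\geq4$, the players $1,2,3$ form a triangle and $3\sim4$, so the rule is not universal.
\end{example}

Table~\ref{table} collects these conclusions, together with that of the next section.

\begin{table}[ht]
\caption{When every game has an $\varepsilon$-equilibrium for every $\varepsilon>0$}\label{table}
\centering\footnotesize
\begin{tabular}{lccc}
\toprule
Resolution of ties&$N=2$&$N=3$&$N\geq4$\\
\midrule
Monotone rule whose tie graph has no cycle&yes&yes&yes\\
Equal shares, or any elimination lottery&yes&yes&no\\
Pro rata to fixed weights, not all equal&yes&no&no\\
Pro rata to chosen speeds&yes&yes&yes, given a Brownian motion\\
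\bottomrule
\end{tabular}
\end{table}

\section{Priority by speed}

We turn to case (2) of Assumption~\ref{ass}. A player who stops also chooses a speed in $(0,\lambda_i]$, and a tie is shared in proportion to the speeds. When the caps are equal, the players are treated symmetrically. The next lemma adapts the public-signal construction of \cite{SS}. We include a short proof because we need the precise properties (R1)--(R3).

\begin{lemma}\label{lem:relay}
If (2) of Lemma~\ref{lem:box} holds, then $A$ has a $\delta$-relay for every $\delta\in(0,1)$.
\end{lemma}

\begin{proof}
We define vectors $f_n\in[0,\|A\|]^J$, each with a zero coordinate $i_n$, starting from $f_0=0$. Given $f_n$, put $y_n=(1-\delta)f_n+\delta A_{\cdot i_n}$. Choose $z_n\geq0$ with $y_n+Az_n\geq0$ and $z_n^\top(y_n+Az_n)=0$. With $|z_n|=\sum_jz^j_n$, set
\[
f_{n+1}=\frac{y_n+Az_n}{1+|z_n|}.
\]
This is a nonnegative convex combination of $f_n$ and the columns of $A$. It vanishes on the support of $z_n$, and it vanishes at $i_n$ if $z_n=0$. Rearranging,
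\begin{equation}\label{eq:chain}
f_{n+1}=\frac{\delta}{\delta+|z_n|}\big[(1-\delta)f_n+\delta A_{\cdot i_n}\big]+\sum_j\frac{z^j_n}{\delta+|z_n|}\big[(1-\delta)f_{n+1}+\delta A_{\cdot j}\big].
\end{equation}

Run the following Markov chain for $K$ rounds, starting from state $K$. From state $n+1$, with probability $\delta/(\delta+|z_n|)$ select player $i_n$ and move to state $n$, and with probability $z^j_n/(\delta+|z_n|)$ select player $j$ and stay. The state is at least $1$ before each round. Let $j_r$ be the player selected in round $r$, let $q_r=\delta$, and let $w_r$ be the vector $f$ of the state reached after round $r$, with $w_0=f_K$. Then (R1) holds by construction, and (R2) is \eqref{eq:chain}.

For (R3), choose $c>0$ such that every column has an entry at most $-c$. Fix $i$, take $l$ with $A_{li}\leq-c$, and put $\Pi_r=\prod_{n\leq r:\,j_n\neq i}(1-\delta)$. We have
\[
A_{lj_r}\leq-c+2\|A\|\1_{\{j_r\neq i\}},\qquad\Pi_{r-1}-\Pi_r=\delta\Pi_{r-1}\1_{\{j_r\neq i\}}.
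\]
Since $(1-\delta)\Pi_{r-1}\leq\Pi_r$ and $w^l_r\geq0$, (R2) gives
\[
\E[\Pi_{r-1}w^l_{r-1}]\leq\E[\Pi_rw^l_r]-c\delta\,\E[\Pi_K]+2\|A\|\,\E[\Pi_{r-1}-\Pi_r].
\]
Summing over $r$ yields $c\delta K\,\E[\Pi_K]\leq3\|A\|$. So (R3) holds for large $K$.
\end{proof}

\begin{theorem}\label{thm:speed}
Suppose that ties are shared in proportion to chosen speeds, with arbitrary caps $\lambda_i\in(0,\infty)$. Suppose further that $N\leq3$, or that there is a $\mathbb G$-Brownian motion. Then, for all payoffs as in Section 2, the Dynkin game has an $\varepsilon$-equilibrium for every $\varepsilon>0$.
\end{theorem}

\begin{proof}
Let $A$ be a matrix on $J$ and apply Lemma~\ref{lem:box} with the given caps. In case (1), the pure profile $a$ is a terminal equilibrium. Indeed, since $A_{ii}=0$,
\[
g_i(a'_i,a_{-i};A)=\frac{(Aa)_i}{a'_i+\sum_{j\neq i}a_j},
\]
with $0/0=0$. If $(Aa)_i>0$, this is maximised at $a'_i=0=a_i$. If $(Aa)_i<0$, it is maximised at $a'_i=\lambda_i=a_i$. Otherwise it is constant. In case (2), Lemma~\ref{lem:relay} supplies relays, and Lemma~\ref{lem:FTV} supplies deterministic ones if $N\leq3$. The result follows from Theorem~\ref{thm:reduction}.
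\end{proof}

\begin{remark}
If every claimant must use her full speed we obtain the pro rata rule. By Theorem~\ref{thm:main} and Corollary~\ref{cor:rules}, existence then fails for $N\geq4$ even in a Brownian filtration. So the Brownian motion alone does not account for Theorem~\ref{thm:speed}. We do not know whether the theorem holds without it when $N\geq4$.
\end{remark}

\appendix
\section{Proofs}\label{app}

\noindent[Proof of Proposition~\ref{prop:four}(1)]
Take
\[
A=\begin{pmatrix}0&B&B&-1\\-1&0&B&B\\-B'&-1&0&B\\B&-B'&-1&0\end{pmatrix}.
\]
For $u=(B+1,0,1,B^2+B+1)$ and large $B'$ we have $u^\top A<0$, so $A$ is infeasible. Player $3$ is ignored when $1$ stops, and player $4$ is ignored when $2$ stops. Hence $c_{31}=c_{42}=0$ and $c_{13},c_{24}\geq\mu$. Also $c_{12}\geq(1-p_3)\mu$ and $c_{23}\geq(1-p_1)(1-p_4)\mu$. Therefore
\begin{align*}
G_1&\leq p_4-3\max\{p_2,p_3\},&G_3&=(1-p_1)\big[m_{32}p_2-B(1-p_2)m_{34}p_4\big],\\
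G_2&\leq p_1-3\max\{(1-p_1)p_3,p_4\},&G_4&=(1-p_2)\big[(1-p_1)m_{43}p_3-Bm_{41}p_1\big].
\end{align*}
Let $p$ be an equilibrium. We exclude $p_i=1$ for each $i$ in turn, using \eqref{eq:NE} at each step.

If $p_1=1$, then $p_2<1$, so $p_4=0$, so $p_2=p_3=0$. But then $G_2=m_{21}>0$. Hence $p_1<1$.

If $p_3=1$, then $p_1=0$, so $p_2=0$, so $p_4=1$. But then $G_3<0$.

If $p_2=1$, then $G_3>0$, so $p_3=1$, which has been excluded.

If $p_4=1$, then $p_2=0$, so $p_3=0$. But then $G_1=m_{14}>0$, so $p_1=1$, which has been excluded. $\square$

\medskip
\noindent[Proof of Proposition~\ref{prop:four}(2)]
By transitivity, player $3$ is a neighbour of $4$ or senior to $4$. Take
\[
A=\begin{pmatrix}0&B&-1&-1\\-1&0&B&1\\B&-1&0&1\\1&-B'&1&0\end{pmatrix},
\]
which equals $C$ on $T=\{1,2,3\}$. It is infeasible for large $B'$. Otherwise there are probability vectors $y$ with $Ay\geq0$ along a sequence $B'\to\infty$. A limit point has $y_2=0$ by the fourth row, $y_3=y_4=0$ by the first, and $y_1=0$ by the second, which is absurd.

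Let $p$ be a terminal equilibrium. Suppose first that $p_i=1$ for some $i\succ4$. Then player $4$ does not affect the gains of the other two members of $T$, so $p_{i-1}=0$ and $p_{i+1}=1$ by \eqref{eq:C}, with indices modulo $3$. As $B\geq1$ and $A_{i4}=1$, we get $G_i\leq-(c_{i,i+1}+c_{i4}p_4)$. The bracket is the total share which $i$ takes from the others, namely $m_{i,i+1}>0$. This contradicts $p_i=1$.

So $p_i<1$ for all $i\succ4$. Also $p_4>0$, because $\Gamma(C)$ has no terminal equilibrium. With positive probability no senior of $4$ stops, and $4$ forms an edge or a triangle with her neighbours. Hence $c_{4j}>0$ for each neighbour $j$. Since $G_4=-\sum_{j\sim4}c_{4j}p_j\geq0$, every neighbour has $p_j=0$. In particular $p_1=0$ and $p_2,p_3<1$, so $p_4=1$. Now $G_2\leq-c_{24}\leq-(1-p_3)<0$, so $p_2=0$. Then $G_3=-m_{34}<0$, so $p_3=0$. Finally $G_1=m_{14}>0$, which contradicts $p_1=0$. $\square$

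\medskip
\noindent[Proof of Proposition~\ref{prop:four}(3)]
Suppose that there is no obstruction on $J$. Let $T=\{1,2,3\}$ have weights $v$ with $v_1+v_2+v_3=1$. For $\eta\in(0,\frac14)$, $\kappa=1-2\eta$ and large $n$, take
\[
A=\begin{pmatrix}0&\eta n&\eta&-1\\-n&0&\kappa&0\\\kappa n&-n&0&0\\\eta n&\kappa n&-1&0\end{pmatrix}.
\]
Then $Ay<0$ for $y=(\frac1n,\frac1n,1,1)$. So $A$ is infeasible, and $\Gamma(A)$ has a terminal equilibrium $p$. Players $2$ and $3$ are ignored when $4$ stops. Hence
\begin{align*}
G_1&=m_{14}p_4-\eta(1-p_4)(nc^T_{12}p_2+c^T_{13}p_3),&G_2&=(1-p_4)(nc^T_{21}p_1-\kappa c^T_{23}p_3),\\
G_3&=n(1-p_4)(c^T_{32}p_2-\kappa c^T_{31}p_1),&G_4&=c_{43}p_3-n(\kappa c_{42}p_2+\eta c_{41}p_1).
\end{align*}
Player $4$ takes the whole share of $2$ and of $3$, so $c_{42},c_{43}\geq\mu$. Since $m_{14}=m_1(J)\leq m_1(T)$, we also have $c_{41}\geq(1-p_2)(m_{13}-m_1(T))\geq(1-p_2)\mu$.

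If $p_4=1$, then $G_1>0$, so $p_1=1$ and $G_4\leq1-n\eta\mu<0$. Hence $p_4<1$. Next, each of the four possibilities $p_i>0=p_{i-1}$ contradicts \eqref{eq:NE}:
\begin{itemize}
\item if $p_1>0=p_4$, then $p_2=p_3=0$ and $G_2>0$;
\item if $p_2>0=p_1$, then $p_3=0$ and $G_3>0$;
\item if $p_3>0=p_2$, then $p_1=0$ and $G_4>0$;
\item if $p_4>0=p_3$, then $p_2=p_1=0$ and $G_1>0$.
\end{itemize}
So all $p_i>0$ and all $G_i\geq0$.

As $n\to\infty$, $G_4\geq0$ gives $p_2\to0$, and then $G_3\geq0$ gives $p_1\to0$. So $p_3=1$ for large $n$. Multiplying the inequalities given by $G_2,G_3,G_4\geq0$ yields $c^T_{21}c^T_{32}c_{43}\geq\kappa^3c^T_{23}c^T_{31}c_{42}$. Let $n\to\infty$ and then $\eta\to0$. We obtain $v_3m_{21}m_{32}\geq m_{23}^2m_{31}$, which by \eqref{eq:elim} is
\[
v_2(v_1+v_3)(v_2+v_3)\geq v_3(v_1+v_2).
\]
The same holds with players $2$ and $3$ exchanged. The product of the two inequalities gives $(v_2+v_3)^2\geq1$, which contradicts $v_1>0$. $\square$

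\end{document}
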